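# A short proof of the inclusions between demixing vectors, fixed points and contrast optimizers of FastICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** FastICA is a standard iterative method for linear independent component analysis. For its one-unit version, Wei proved that every demixing vector is an attractive fixed point, every attractive fixed point is a local optimizer of the contrast function, and every local optimizer is a fixed point. The difficulty lies in the middle inclusion, which was obtained by comparing the Jacobian of the iteration with a second-order expansion of the contrast on the sphere. We give a self-contained proof of the theorem in which this comparison is replaced by one scalar inequality. If a FastICA step brings nearby points closer to a fixed point, then the contrast is strictly monotone along each short great-circle arc leaving that point. The nonlinearity need not be even or have a third derivative.

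## 1. Introduction

Independent component analysis (ICA) seeks to recover independent source signals from an unknown linear mixture of them. The FastICA algorithm of Hyvärinen and Oja [1, 2] does this by a fixed point iteration associated with a contrast function. We consider its one-unit version, which runs on the unit sphere and looks for one source at a time.

The behaviour of the algorithm near the true solutions, called demixing vectors, is classical. Under a nondegeneracy condition they are local optimizers of the contrast, and the iteration converges to them locally at a quadratic rate or faster [2, 3]. FastICA can be read as a normalized gradient iteration with a scalar shift, a point of view found in [3, 4]. For the kurtosis nonlinearity, Douglas [5] showed that no other fixed point is attractive.

For a general nonlinearity, the main theorem of Wei [6, Theorem 14] is the chain
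$$\mathbb D\subset\mathbb L\subset\mathbb O\subset\mathbb F,$$
whose terms are the sets of demixing vectors, attractive fixed points, local optimizers and all fixed points. The outer inclusions are essentially classical. The proof of $\mathbb L\subset\mathbb O$ in [6] has three ingredients:

1. a formula for the Jacobian of the iteration at an arbitrary fixed point;
2. a second-order expansion of the contrast on the sphere, quoted from another paper;
3. a comparison of the two resulting matrices, which turns a norm bound on one into definiteness of the other.

The closest related analysis we know, that of Kolda and Mayo [7] for the shifted tensor power method, also passes through the Jacobian and the projected Hessian.

The proof below uses none of these three ingredients. From attractiveness we keep only the fact that one step decreases the distance to the fixed point, and this determines the sign of the radial derivative of the contrast. Deducing minimality from such a sign is familiar from the theory of Minty variational inequalities, where it is called increase along rays [8]. Our contribution is inequality (6), which supplies the sign for FastICA. To our knowledge, the theorem has not been proved in this way before. The outer inclusions are proved in full, by the Lagrange condition and by the cancellation that underlies Hyvärinen's convergence proof [2].

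Section 2 fixes the model and the notation. Section 3 proves the three inclusions, and Section 4 concludes. The Appendix treats the kurtosis nonlinearity and is not needed for the main theorem.

## 2. ICA data model and method

Vectors and matrices are set in boldface. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The symbol $\subset$ allows equality.

### 2.1. ICA data model

As in [6], the data are centered and whitened, so that
$$\mathbf x=\mathbf A\mathbf s=\sum_{k=1}^d s_k\mathbf a_k .$$
Here $\mathbf A=(\mathbf a_1,\dots,\mathbf a_d)$ is orthogonal, and the sources $s_k=\mathbf a_k^{\mathsf T}\mathbf x$ are independent, with mean $0$ and variance $1$.

### 2.2. Contrast function

Let $G:\mathbb R\to\mathbb R$ be a twice continuously differentiable nonlinearity, and put $g=G'$. The contrast function is
$$\mathcal J(\mathbf w)=\mathbb E[G(\mathbf w^{\mathsf T}\mathbf x)].$$
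It is optimized over the unit sphere $\mathcal S\subset\mathbb R^d$.

### 2.3. FastICA algorithm

Write $\beta(\mathbf w)=\mathbb E[g'(\mathbf w^{\mathsf T}\mathbf x)]$. One step of the algorithm replaces $\mathbf w$ by $\boldsymbol f(\mathbf w)$, where
$$\boldsymbol h(\mathbf w)=\beta(\mathbf w)\mathbf w-\mathbb E[g(\mathbf w^{\mathsf T}\mathbf x)\mathbf x],\qquad \boldsymbol f(\mathbf w)=\frac{\boldsymbol h(\mathbf w)}{\|\boldsymbol h(\mathbf w)\|}.\tag{1}$$

### 2.4. Four sets

**Definition 1.** The sets of demixing vectors, fixed points, attractive fixed points and local optimizers are, respectively,
$$\begin{aligned}
\mathbb D&=\{\pm\mathbf a_1,\dots,\pm\mathbf a_d\},\\
\mathbb F&=\{\mathbf v\in\mathcal S:\ \boldsymbol f(\mathbf v)=\pm\mathbf v\},\\
\mathbb L&=\{\mathbf v\in\mathbb F:\ \|\boldsymbol f'(\mathbf v)\|<1\},\\
\mathbb O&=\{\mathbf v\in\mathcal S:\ \mathbf v\text{ is a local minimizer or maximizer of }\mathcal J\text{ on }\mathcal S\}.
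\end{aligned}$$

These are the sets of [6]. In particular, $\boldsymbol f'(\mathbf v)$ is the derivative in $\mathbb R^d$, and its existence is part of the condition defining $\mathbb L$.

## 3. Demixing vectors, fixed points and local optimizers

### 3.1. Assumptions

We keep assumption $\mathcal A_2$ of [6], which makes the algorithm well defined:
$$\boldsymbol h(\mathbf w)\neq0\quad\text{for all }\mathbf w\in\mathcal S.\tag{2}$$
The other assumption of [6], that $G$ is even, is not needed.

We also keep the convention, tacit in [6], that the expectations exist and may be differentiated under the expectation sign. We use only the following part of it. In a neighbourhood of $\mathcal S$, the function $\beta$ is continuous and
$$\nabla\mathcal J(\mathbf w)=\mathbb E[g(\mathbf w^{\mathsf T}\mathbf x)\mathbf x],\qquad (\nabla\mathcal J)'(\mathbf w)=\mathbb E[g'(\mathbf w^{\mathsf T}\mathbf x)\mathbf x\mathbf x^{\mathsf T}].\tag{3}$$
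The second formula will be used only at demixing vectors. This is less than is required in [6, Section 3.3], where $\beta$ is differentiated as well.

By dominated convergence, the convention is justified whenever $|g'(t)|\le C(1+|t|^p)$ and $\mathbb E\|\mathbf x\|^{p+2}<\infty$ for some $p\ge0$. One may take $p=0$ for the "Gauss" and "tanh" nonlinearities and $p=2$ for kurtosis.

From (1) and (3),
$$\boldsymbol h(\mathbf w)=\beta(\mathbf w)\mathbf w-\nabla\mathcal J(\mathbf w).\tag{4}$$
In particular, $\boldsymbol h$ and $\boldsymbol f$ are continuous near $\mathcal S$.

### 3.2. Local optimizers belong to $\mathbb F$

**Lemma 2.** $\mathbb O\subset\mathbb F$.

*Proof.* At $\mathbf v\in\mathbb O$, the gradient $\nabla\mathcal J(\mathbf v)$ is a multiple of $\mathbf v$ by the Lagrange condition. By (4) and (2), $\boldsymbol h(\mathbf v)$ is then a nonzero multiple of $\mathbf v$, so $\boldsymbol f(\mathbf v)=\pm\mathbf v$. ∎

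### 3.3. Demixing vectors belong to $\mathbb L$

Write $h_j=\mathbf a_j^{\mathsf T}\boldsymbol h$ and $f_j=\mathbf a_j^{\mathsf T}\boldsymbol f$.

**Lemma 3.** $\mathbb D\subset\mathbb L$, *and* $\boldsymbol f'(\mathbf v)=0$ *for every* $\mathbf v\in\mathbb D$.

*Proof.* Let $\mathbf v=\pm\mathbf a_i$, so that $\mathbf v^{\mathsf T}\mathbf x=\pm s_i$. For $j\ne i$, consider
$$h_j(\mathbf w)=\beta(\mathbf w)\,\mathbf a_j^{\mathsf T}\mathbf w-\mathbb E[g(\mathbf w^{\mathsf T}\mathbf x)s_j].$$
Since $\mathbf a_j^{\mathsf T}\mathbf v=0$ and $\beta$ is continuous, the first term has value $0$ and gradient $\beta(\mathbf v)\mathbf a_j$ at $\mathbf v$. By (3), the value and gradient of the expectation at $\mathbf v$ are
$$\mathbb E[g(\pm s_i)s_j]=0,\qquad \sum_{k=1}^d\mathbb E[g'(\pm s_i)s_js_k]\,\mathbf a_k=\beta(\mathbf v)\mathbf a_j ,$$
because $s_j$ is independent of the other sources, with mean $0$ and variance $1$. Hence $h_j(\mathbf v)=0$ and $h_j(\mathbf w)=o(\|\mathbf w-\mathbf v\|)$.

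By (2), the same holds for $f_j=h_j/\|\boldsymbol h\|$, and in particular $\boldsymbol f(\mathbf v)=\pm\mathbf v$. The remaining coordinate is $f_i=\pm(1-\sum_{j\ne i}f_j^2)^{1/2}$. Its sign is constant near $\mathbf v$ by continuity, so its derivative at $\mathbf v$ vanishes too. ∎

### 3.4. Attractive fixed points belong to $\mathbb O$

By (4), the tangential part of $\boldsymbol f(\mathbf w)$ at $\mathbf w$ points in the direction of steepest descent of $\mathcal J$. The next proof shows that if such a step ends closer to $\mathbf v$, then the direction from $\mathbf w$ towards $\mathbf v$ is also a descent direction.

**Lemma 4.** $\mathbb L\subset\mathbb O$. *More precisely,* $\mathbf v\in\mathbb L$ *is a strict local minimizer of* $\mathcal J$ *on* $\mathcal S$ *if* $\boldsymbol f(\mathbf v)=\mathbf v$, *and a strict local maximizer if* $\boldsymbol f(\mathbf v)=-\mathbf v$.

*Proof.* Replacing $G$ by $-G$ changes the signs of $\mathcal J$ and $\boldsymbol f$, so we may suppose that $\boldsymbol f(\mathbf v)=\mathbf v$. Since $\|\boldsymbol f'(\mathbf v)\|<1$, the definition of the derivative gives $r\in(0,\pi/2]$ such that
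$$\|\boldsymbol f(\mathbf w)-\mathbf v\|<\|\mathbf w-\mathbf v\|\tag{5}$$
for every $\mathbf w\in\mathcal S$ at an angle $t\in(0,r)$ from $\mathbf v$.

Every such point has the form $\mathbf w=\mathbf w(t)=\mathbf v\cos t+\mathbf u\sin t$, with a unit vector $\mathbf u\perp\mathbf v$. The velocity $\dot{\mathbf w}=-\mathbf v\sin t+\mathbf u\cos t$ is orthogonal to $\mathbf w$, and $\mathbf v=\mathbf w\cos t-\dot{\mathbf w}\sin t$. As $\mathbf v$, $\mathbf w$ and $\boldsymbol f(\mathbf w)$ are unit vectors, (5) gives
$$\cos t=\mathbf v^{\mathsf T}\mathbf w<\mathbf v^{\mathsf T}\boldsymbol f(\mathbf w)\le\cos t-\dot{\mathbf w}^{\mathsf T}\boldsymbol f(\mathbf w)\sin t,\tag{6}$$
where the last step uses $\mathbf w^{\mathsf T}\boldsymbol f(\mathbf w)\le1$ and $\cos t>0$. Thus $\dot{\mathbf w}^{\mathsf T}\boldsymbol f(\mathbf w)<0$, and by (4)
$$\frac{d}{dt}\mathcal J(\mathbf w(t))=\dot{\mathbf w}^{\mathsf T}\nabla\mathcal J(\mathbf w)=-\|\boldsymbol h(\mathbf w)\|\,\dot{\mathbf w}^{\mathsf T}\boldsymbol f(\mathbf w)>0.\tag{7}$$
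Therefore $\mathcal J(\mathbf w(t))>\mathcal J(\mathbf v)$ for every $\mathbf u$ and every $t\in(0,r)$. ∎

**Remark 5.** The argument also yields the quadratic growth that a definite Hessian would give. Suppose that $\boldsymbol f(\mathbf v)=\mathbf v$ and $\|\boldsymbol f'(\mathbf v)\|<K<1$, and let $m=\min_{\mathcal S}\|\boldsymbol h\|>0$. Near $\mathbf v$ we have $\|\boldsymbol f(\mathbf w)-\mathbf v\|\le K\|\mathbf w-\mathbf v\|$, that is,
$$\mathbf v^{\mathsf T}\boldsymbol f(\mathbf w)-\cos t\ge(1-K^2)(1-\cos t).$$
By (6), the derivative in (7) is then at least $m(1-K^2)\tan(t/2)$. Hence $\mathcal J(\mathbf w)-\mathcal J(\mathbf v)\ge m(1-K^2)t^2/4$.

Lemmas 3, 4 and 2 are the three inclusions of the main theorem.

**Theorem 6** (Wei [6, Theorem 14]). $\mathbb D\subset\mathbb L\subset\mathbb O\subset\mathbb F$.

For kurtosis, the first inclusion is known to be an equality.

**Theorem 7** (Douglas [5]; Wei [6, Theorem 15]). *If* $G(t)=t^4/4$, *then* $\|\boldsymbol f'(\mathbf v)\|=3$ *for every* $\mathbf v\in\mathbb F\setminus\mathbb D$. *Consequently* $\mathbb D=\mathbb L$.

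A proof is given in the Appendix.

### 3.5. Finite samples

Lemmas 2 and 4 use neither independence nor whiteness, so they apply to the empirical distribution of a data set. Let hats denote the objects obtained when expectations are replaced by averages over the whitened sample. Then
$$\widehat{\mathbb L}\subset\widehat{\mathbb O}\subset\widehat{\mathbb F}$$
for every sample, noisy or not, for which $\widehat{\boldsymbol h}$ has no zero on $\mathcal S$. That the estimated demixing vectors lie in $\widehat{\mathbb L}$ for large noiseless samples is a separate statistical statement [6, Section 3.5], which we neither use nor reprove.

## 4. Conclusion

The chain $\mathbb D\subset\mathbb L\subset\mathbb O\subset\mathbb F$ can be proved without a Jacobian formula at general fixed points, a second-order optimality condition, or an eigenvalue estimate. Independence of the sources is needed only for the first inclusion. The other two hold for any iteration that normalizes a nonvanishing field $\beta(\mathbf w)\mathbf w-\nabla\mathcal J(\mathbf w)$, with $\mathcal J$ differentiable and $\beta$ any scalar function.

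## Appendix. Proof of Theorem 7

We use the coordinatewise cubic form of the iteration, which goes back to [1, 5], and differentiate it as is usual for tensor power methods (compare [7]).

Put $w_j=\mathbf a_j^{\mathsf T}\mathbf w$ and $\kappa_j=\mathbb E[s_j^4]-3$. The variable $\mathbf w^{\mathsf T}\mathbf x-w_js_j$ is centered and independent of $s_j$, with variance $\|\mathbf w\|^2-w_j^2$. Therefore
$$\mathbb E[(\mathbf w^{\mathsf T}\mathbf x)^3s_j]=(\kappa_j+3)w_j^3+3w_j(\|\mathbf w\|^2-w_j^2).$$
Since $\beta(\mathbf w)=3\|\mathbf w\|^2$, we obtain $h_j(\mathbf w)=-\kappa_jw_j^3$ on all of $\mathbb R^d$.

Let $\mathbf v\in\mathbb F$, so that $\boldsymbol h(\mathbf v)=\alpha\mathbf v$ with $\alpha\ne0$. Then $-\kappa_jv_j^2=\alpha$ whenever $v_j\ne0$. Hence $\boldsymbol h'(\mathbf v)=3\alpha\mathbf Q$, where $\mathbf Q$ is the orthogonal projection onto $\operatorname{span}\{\mathbf a_j:v_j\ne0\}$.

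The derivative of $\mathbf z\mapsto\mathbf z/\|\mathbf z\|$ at $\alpha\mathbf v$ is $(\mathbf I-\mathbf v\mathbf v^{\mathsf T})/|\alpha|$. Since $\mathbf Q\mathbf v=\mathbf v$, the chain rule gives
$$\boldsymbol f'(\mathbf v)=3\operatorname{sign}(\alpha)\,(\mathbf Q-\mathbf v\mathbf v^{\mathsf T}).$$
The matrix $\mathbf Q-\mathbf v\mathbf v^{\mathsf T}$ is an orthogonal projection of rank $\#\{j:v_j\ne0\}-1$. Its norm is therefore $0$ if $\mathbf v\in\mathbb D$ and $1$ otherwise. ∎
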